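\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,bm}
\usepackage{algorithm,algpseudocode}
\usepackage{cite}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bo}{\mathbf{o}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{\LARGE \bf Certifying invariant sets from sampled data is PSPACE-hard\\ in three dimensions for max-norm Lipschitz bounds above one}
\author{Claude}
\date{Autonomous unpublished manuscript}

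\begin{document}
\maketitle

\begin{abstract}
Sampled transitions and a max-norm Lipschitz bound $L$ certify a set if it is positive invariant (PI) for every system they allow. Strong, Kashani, Danielson, and Bridgeman find such sets by subdivision, using one sample per cell. This paper bounds how much more can be extracted from the same data, for any fixed rational $L>1$. In fixed dimension, the largest set provable with one sample per state is computed exactly in polynomial time. Using the samples jointly is intractable. In three dimensions, it is PSPACE-hard to tell whether the data certify nearly the whole constraint set or only the empty set. Moreover, there are data sets of $M$ samples that certify nearly the whole constraint set, yet certify no nonempty union of fewer than $2^{\Omega(M)}$ convex sets. Both lower bounds hold with a positive, exponentially small margin and for data drawn from an arbitrarily strong contraction. Without these two features, they hold in the plane for $L>2$.
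\end{abstract}

\section{Introduction}

A positive invariant (PI) set inside a constraint set is a proof of safety for all time. With a model, such sets are found by geometric iteration \cite{gilbert} or subdivision \cite{gaio}. Without one, they can be approximated from sampled transitions \cite{korda}, and a Lipschitz bound turns the samples into deterministic guarantees \cite{strongACC}.

Strong, Kashani, Danielson, and Bridgeman \cite{source} give such guarantees for any pre-collected data set. Their algorithm divides the constraint set into cubes of radius at least $\tau$ and bounds the successors of each cube using one nearby sample. When it returns the empty set, there are three possible causes: the partition and its choice of samples were inadequate, several samples were needed at once, or the data are insufficient. An ideal method would be efficient and would fail only for the last reason. This paper shows that the first cause can be removed efficiently and that the second cannot, unless $\mathrm{P}=\mathrm{PSPACE}$.

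The lower bounds that we know of for Lipschitz data concern missing information, such as the number of samples needed for reachability \cite{liu} or the width of any sound reachable tube \cite{huang}. They do not address the cost of using data that are sufficient. Computational lower bounds are known when the model is given. Verifying control invariance of a polytope is coNP-complete when the dimension is part of the input \cite{villanueva}. Piecewise affine maps simulate machines by storing a tape in the digits of the state \cite{moore,koiran}, and robustness to exponentially small perturbations corresponds to polynomial space \cite{asarin}. We borrow the digit encoding from these works. In our three-dimensional instances, however, the sampled system is almost constant and performs no computation. The machine is simulated by the boundary of the uncertainty that the data leave.

All results use the max norm and a fixed rational bound $L>1$. Theorem~\ref{thm:ball} computes, in polynomial time for fixed dimension, the largest set that can be proved PI with one sample per state. It needs one cube per sample and contains the output of \cite[Alg.~2]{source} for every $\tau$. Theorem~\ref{thm:hard} shows that deciding whether the data certify any nonempty set is PSPACE-hard in three dimensions, even with a margin. Theorem~\ref{thm:size} is unconditional: $M$ samples can force every nonempty certified set to have $2^{\Omega(M)}$ convex pieces. Theorem~\ref{thm:plane} gives planar versions, without a margin, for $L>2$. The hard data sets are designed rather than random. Their margins are exponentially small, and Lemma~\ref{lem:grid} shows that inverse polynomial margins are easy.

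\subsection*{Notation and Preliminaries}

The max norm is $\norm{\cdot}$, and $B_r(\x)$ is the closed cube of radius $r$ about $\x$. Let $\be_j$ be the $j$th unit vector, $\one$ the vector of ones, and $\oplus$ the Minkowski sum. Inequalities and minima of vectors are taken entrywise. For a statement $E$, $[E]$ is $1$ if $E$ holds and $0$ otherwise. Inputs to algorithms are rational and written in binary.

McShane's theorem \cite{mcshane}, applied to each coordinate, extends any $L$-Lipschitz map from a subset of $\mathbb{R}^n$ into $\mathbb{R}^n$ to all of $\mathbb{R}^n$ with the same constant. By clipping coordinates, the extension can be kept in any closed box that contains the original values.

\section{Problem Statement}

Consider an unknown system $\x^+=T(\x)$ with constraint set $\Xcal=[-1,1]^n$, and a data set $\Dcal=\{\x_i,\x_i^+\}_{i=1}^M$ with $\x_i\in\Xcal$. A set $\Scal$ is PI if $T(\Scal)\subseteq\Scal$. A certificate may rely only on the following.

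\begin{assumption}\label{as:lip}
The map $T:\Xcal\to\mathbb{R}^n$ is $L$-Lipschitz for a given $L>1$, and $T(\x_i)=\x_i^+$ for all $i$.
\end{assumption}

We consider only data for which such a map exists.

\subsection{Sets certified by the data}

\begin{definition}[Certified Set]
A set $\Scal\subseteq\Xcal$ is \emph{certified} if it is PI for every $T$ satisfying Assumption~\ref{as:lip}.
\end{definition}

This is data informativity \cite{vanwaarde} for invariance. It can be expressed through the set membership bounds of \cite{milanese}. Let
\[
F(\x)=\bigcap_{i=1}^M B_{L\norm{\x-\x_i}}(\x_i^+).
\]
This is a box, and its lower and upper corners have entries
\begin{align*}
\ell_j(\x)&=\max_i\,(x^+_{i,j}-L\norm{\x-\x_i}),\\
u_j(\x)&=\min_i\,(x^+_{i,j}+L\norm{\x-\x_i}).
\end{align*}

\begin{lemma}\label{lem:F}
A set $\Scal\subseteq\Xcal$ is certified if and only if $F(\x)\subseteq\Scal$ for all $\x\in\Scal$.
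\end{lemma}
\begin{proof}
Assumption~\ref{as:lip} gives $T(\x)\in F(\x)$. Conversely, if $\y\in F(\x)$, the data remain $L$-Lipschitz after adding the pair $\{\x,\y\}$. By McShane's theorem, some admissible $T$ has $T(\x)=\y$.
\end{proof}

A set $\Scal\subseteq\Xcal$ is certified \emph{with margin} $\tau$ if $F(\x)\oplus B_\tau(\mathbf 0)\subseteq\Scal$ for all $\x\in\Scal$. Standard subdivision \cite{gaio} captures all such sets.

\begin{lemma}\label{lem:grid}
Let $\tau>0$ and $k=\lceil 2L/\tau\rceil$. Some certified union of at most $k^n$ cubes contains every set certified with margin $\tau$. It is computable in time polynomial in $k^n$ and the input length, and its emptiness is decidable in polynomial space.
\end{lemma}
\begin{proof}
Divide $\Xcal$ into $k^n$ cubes of radius $1/k$. The maps $\bm\ell$ and $\bu$ are $L$-Lipschitz, so every $\x$ in the cube with center $\hat\x$ satisfies
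\[
F(\x)\subseteq F(\hat\x)\oplus B_{L/k}(\mathbf 0)\subseteq F(\x)\oplus B_\tau(\mathbf 0).
\]
Draw an arc from this cube to each cube meeting the middle set, and call the cube bad if the middle set leaves $\Xcal$. The cubes from which no bad cube is reachable form a certified set. A cube that meets a set with margin $\tau$ is not bad, and its arcs lead only to cubes that meet the same set. Hence it is retained. Reachability in this graph takes polynomial space by Savitch's theorem \cite{savitch}.
\end{proof}

\subsection{Sets certified one sample at a time}

\begin{definition}[Ball-Certified Set]
A set $\Scal\subseteq\Xcal$ is \emph{ball-certified} if each $\x\in\Scal$ has an index $i$ with $B_{L\norm{\x-\x_i}}(\x_i^+)\subseteq\Scal$.
\end{definition}

Such sets are certified by Lemma~\ref{lem:F}. They include every subset of $\Xcal$ proved PI by \cite[Lemma~3]{source}, and every union of partitions returned by \cite[Alg.~2]{source}.

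\section{Algorithm for the Largest Ball-Certified Set}

This section replaces the tree of \cite{source} with one radius per sample.

\subsection{Feasible radii}

For $I\subseteq\{1,\dots,M\}$ and $\br\in[0,\infty)^I$, let $\Scal(\br)=\Xcal\cap\bigcup_{i\in I}B_{r_i}(\x_i)$. Call $\br$ \emph{feasible} if $B_{Lr_i}(\x_i^+)\subseteq\Scal(\br)$ for all $i\in I$.

\begin{lemma}\label{lem:radii}
If $\br$ is feasible, then $\Scal(\br)$ is ball-certified. Every ball-certified set lies in $\Scal(\br)$ for some feasible $\br$.
\end{lemma}
\begin{proof}
The first claim is immediate. For the second, given $\Scal$, take $I=\{i\mid\x_i^+\in\Scal\}$ and $r_i=\sup\{r\mid B_{Lr}(\x_i^+)\subseteq\Scal\}$. Then $\Scal\subseteq\Scal(\br)$. Since $\Scal(\br)$ is closed, it contains each $B_{Lr_i}(\x_i^+)$.
\end{proof}

Let $\alpha$ assign a direction $\bm\alpha_k\in\{\pm\be_1,\dots,\pm\be_n\}$ to each $k\in I$. Let $\Acal(\br)$ be the set of assignments for which the open, possibly unbounded, box
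\begin{equation}\label{eq:hole}
\{\x\mid \bm\alpha_k^\top(\x-\x_k)>r_k\ \text{for all }k\in I\}
\end{equation}
is nonempty. These boxes make up the complement of $\bigcup_k B_{r_k}(\x_k)$. Define
\[
\Gamma_{\br}(\z)_i=\min_{\alpha\in\Acal(\br)}\ \max_{k\in I}\ \big(z_k+\bm\alpha_k^\top(\x_k-\x_i^+)\big).
\]
A nonempty box misses a cube exactly when one of its defining half-spaces does. Thus, for $\rho\ge0$,
\begin{equation}\label{eq:cover}
B_\rho(\x_i^+)\subseteq\bigcup_{k\in I}B_{r_k}(\x_k)\iff\rho\le\Gamma_{\br}(\br)_i.
\end{equation}

\subsection{Algorithm}

Each round of Alg.~\ref{alg:ball} freezes $\Acal(\br)$ and shrinks the radii to a fixed point. The map in Line~3 is a monotone contraction with factor $1/L$, of the kind that defines the value of a discounted game \cite{shapley}. Its fixed point is therefore unique.

\begin{algorithm}
\caption{Largest Ball-Certified Set}\label{alg:ball}
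\begin{algorithmic}[1]
\Require $\Dcal$, $L>1$
\State $I\gets\{1,\dots,M\}$ and $r_i\gets(1-\norm{\x_i^+})/L$
\State Delete from $I$ all $i$ with $r_i<0$; if $I=\emptyset$, \Return $\emptyset$
\State Solve $\z=\min\{\br,\Gamma_{\br}(\z)/L\}$ for $\z\in\mathbb{R}^I$
\State If $\z=\br$, \Return $\Scal(\br)$
\State $\br\gets\z$ and go to Line~2
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:ball}
Let Assumption~\ref{as:lip} hold. Alg.~\ref{alg:ball} returns the largest ball-certified set, and runs in polynomial time for fixed $n$ and fixed rational $L>1$. If the data are $L_0$-Lipschitz, the output contains every set certified under the bound $L+2L_0$.
\end{theorem}
\begin{proof}
Line~1 keeps every $B_{Lr_i}(\x_i^+)$ in $\Xcal$, so the returned radii are feasible by \eqref{eq:cover}.

Let $\br'$ be feasible with index set $I'\ne\emptyset$, and set its other entries to $-\infty$. Initially $\br'\le\br$. If this holds before Line~3, each $\alpha\in\Acal(\br)$ restricts to a member of $\Acal(\br')$. So \eqref{eq:cover} gives $\br'\le\min\{\br,\Gamma_{\br}(\br')/L\}$. If $\eta=\max_{i\in I'}(r_i'-z_i)$ were positive, monotonicity would give $\br'\le\z+(\eta/L)\one$, a contradiction. Thus $\br'\le\z$, and no index of $I'$ is deleted. Maximality follows from Lemma~\ref{lem:radii}.

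The box \eqref{eq:hole} is nonempty exactly when each pair of its opposite half-spaces intersects. So $\Acal(\br)$ is determined by $I$ and by which inequalities $r_k+r_{k'}<x_{k',j}-x_{k,j}$ hold. Radii only decrease, so this information changes at most $nM^2+M$ times. If a round leaves it unchanged, then $L\z\le\Gamma_{\z}(\z)$ and the next round returns.

In each coordinate, the faces of the cubes cut the line into at most $2M+1$ open intervals. Choose a point in each, and let $R$ be the resulting product grid. Every nonempty box \eqref{eq:hole} meets $R$. Hence $\Gamma_{\br}(\z)_i$ equals
\[
\min_{\y\in R}\ \max_{k\in I}\ \min_{\bm\alpha:\,\bm\alpha^\top(\y-\x_k)>r_k}\big(z_k+\bm\alpha^\top(\x_k-\x_i^+)\big),
\]
with $\bm\alpha$ ranging over signed unit vectors. This takes polynomial time to evaluate.

At the fixed point, either $z_i=r_i$, or $Lz_i-z_k$ is a difference of data coordinates for some $k$. Following these equations for at most $M$ steps reaches an entry of $\br$ or a cycle. Write $L=P/Q$. A common denominator of $\br$ and the data, multiplied by $P^M\prod_{k=1}^M(P^k-Q^k)$, is then a common denominator of $\z$. So bit lengths grow by a polynomial amount per round, and polynomially many iterations of the contraction, followed by rounding, give $\z$ exactly.

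Finally, let $\x_k$ be a sample nearest to $\x$. For $L_0$-Lipschitz data, $\norm{\x_i^+-\x_k^+}\le2L_0\norm{\x-\x_i}$. Therefore
\[
B_{L\norm{\x-\x_k}}(\x_k^+)\subseteq B_{(L+2L_0)\norm{\x-\x_i}}(\x_i^+)\quad\text{for all }i.
\]
By Lemma~\ref{lem:F}, a set certified under $L+2L_0$ is ball-certified under $L$.
\end{proof}

\section{Lower Bounds}

Theorem~\ref{thm:ball} loses at most $2L_0$ in the Lipschitz bound. This section shows that removing the loss is intractable for every $L_0>0$.

By Lemma~\ref{lem:F}, a certified set that contains $\x$ also contains the corner $\bu(\x)$. We arrange for successive corners to follow a computation and to leave $\Xcal$ if it raises an alarm. Two coordinates carry a number and its negative. Errors grow by a factor $L$ per step, so the third coordinate builds a fresh copy of the number, which permits a margin.

Fix rationals $L>1$ and $0<L_0<1$. Implied constants depend only on these.

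\subsection{Encoding a computation}

A \emph{network} has nodes $1,\dots,m$, each with two inputs that may coincide. A node is on at the next step if and only if both its inputs are off. Let $\mu_{ij}$ count how often $i$ is an input of $j$. Describe a state by a word $w\in\{0,1,2\}^m$, with node $i$ on when $w_i=0$. The update is then
\[
\Phi(w)_j=\textstyle\sum_i\mu_{ij}[w_i=0].
\]
Call $w$ \emph{quiet} if $w_1\ne0$, and call an orbit quiet if all its words are.

\begin{lemma}\label{lem:net}
It is PSPACE-hard to decide whether a given word $\bar w$ has a quiet orbit in a given network. For each $k$, some network with $O(k)$ nodes has a quiet orbit with at least $2^k$ words.
\end{lemma}
\begin{proof}
Consider a Boolean circuit that is iterated from a given input. Carry each bit together with its complement, so that only AND and OR gates are needed \cite{goldschlager}. Arrange the gates in layers, replace each layer by two layers of NOR gates, and identify the output layer with the input layer, numbered $0$. Start with the given input in layer $0$, the other even layers off, and the odd layers on. This alternating background reproduces itself. So layer $0$ displays the successive iterates and is off in between.

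Let node $1$ be the first bit of layer $0$. For hardness, let the circuit perform one step of a polynomial-space Turing machine, with the first bit recording rejection.

For the second claim, keep the first bit at zero and use the counter $b_i'=b_i\ \mathrm{XOR}\ f_{i-1}$, $f_i'=b_i\ \mathrm{AND}\ f_{i-1}$ for $1\le i\le k$, with $f_0=1$. It has constant depth and size $O(k)$. On a periodic orbit, $f_i$ equals $1$ exactly half as often as $f_{i-1}$. So $2^k$ divides the period.
\end{proof}

Fix a network and a word $\bar w$. Let $K=\max\{16,\lceil L\rceil\}$, and let $N$ be the least power of two with $L^N\ge3K^m$. Then $m<N=O(m)$. Set
\[
\kappa=K^{-m}/20,\qquad\beta=\kappa\min\{1,L-1\}/2.
\]
One update of the network will take $N$ steps. Step $t\in\{0,\dots,N-1\}$ takes place near the point
\[
p_t=\frac{20L}{L-1}\,\epsilon^{-\log_2N}\sum_{i\ge0}t_i\epsilon^i,\qquad\epsilon=\frac{L-1}{4L},
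\]
where $t=\sum_it_i2^i$ in binary. Let $p_N=p_0=0$ and $p=p_{N-1}=\max_tp_t$.

If $t\ne t'$ first differ in bit $i$, then so do $t+1$ and $t'+1$ modulo $N$. For both pairs, the sums above differ by $\epsilon^i$ up to a relative error of $\epsilon'=\epsilon/(1-\epsilon)$. Since $L(1-\epsilon')-(1+\epsilon')\ge(L-1)/2$,
\begin{equation}\label{eq:sites}
|p_{t+1}-p_{t'+1}|\le L|p_t-p_{t'}|-10L.
\end{equation}
In particular, $|p_t-p_{t'}|\ge10$.

For $t<m$, set
\[
d_t=L^tK^{-t-1},\qquad g_t=L^{t-N}\textstyle\sum_j\mu_{t+1,j}K^{-j}.
\]
Then $20\kappa\le d_t\le1/16$ and $0\le g_t\le d_t/20$. Define a scalar map $h$ on disjoint intervals, called \emph{cells}. For $t<m$ and $b\in\{0,1,2\}$, on the cell $|a-p_t-bd_t|\le d_t/5$, let
\[
h(a)=p_{t+1}+L(a-p_t-bd_t-g_t[b=0]).
\]
For $m\le t\le N-2$, on the cell $|a-p_t|\le1$, let $h(a)=p_{t+1}+L(a-p_t)$. On the \emph{last} cell, $|a-p|\le1$, let $h(a)=-L(a-p)$. Every cell is \emph{sampled} except the one with $t=b=0$, which serves as the alarm.

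The map $h$ erases the digits of $w$ one at a time and writes those of $\Phi(w)$ at a much smaller scale. The unread part, the written part, and the state at step $t$ are
\begin{align*}
c_t&=L^t\textstyle\sum_{j>t}w_jK^{-j},\\
q_t&=L^{t-N}\textstyle\sum_{i\le\min\{t,m\}}\sum_j\mu_{ij}[w_i=0]K^{-j},\\
a_t(w)&=p_t+c_t-q_t.
\end{align*}
Both $c_t$ and $q_t$ lie in $[0,1/7]$.

\begin{lemma}\label{lem:h}
If $a$ and $a'$ lie in different cells, then
\begin{equation}\label{eq:slack}
|h(a)-h(a')|\le L|a-a'|-3\kappa.
\end{equation}
Each $a_t(w)$ lies in a cell, at least $\kappa$ from its ends, and for $t<m$ this cell has $b=w_{t+1}$. Further, $h(a_t(w))=a_{t+1}(w)$ for $t\le N-2$, and $h(a_{N-1}(w))=a_0(\Phi(w))$.
\end{lemma}
\begin{proof}
Two cells with the same $t$ are at least $3d_t/5$ apart, while their values differ by at most $L(2d_t/5+g_t)$. This gives \eqref{eq:slack}. For different $t$, use \eqref{eq:sites}, since each cell is within $1$ of $p_t$ and its image is within $L$ of $p_{t+1}$.

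For $t<m$, we have $0\le c_t-w_{t+1}d_t\le d_t/7$ and $q_t\le d_t/20$, which locates $a_t(w)$. Also $c_{t+1}=L(c_t-w_{t+1}d_t)$ and $q_{t+1}=L(q_t+g_t[w_{t+1}=0])$. For $t\ge m$, we have $c_t=0$ and $q_t=L^{t-N}a_0(\Phi(w))$. The remaining claims follow.
\end{proof}

\subsection{Monotone corner maps}

Let $E$ be the set of endpoints of sampled cells. Let $\beta_\xi=\beta$ for the two endpoints of the last cell, and $\beta_\xi=0$ otherwise. For $\z\in\mathbb{R}^3$, define
\begin{align*}
G_1(\z)&=\min_{\xi\in E}\big(h(\xi)-\beta_\xi+L\max\{z_1-\xi,z_2+\xi\}\big),\\
G_2(\z)&=\min_{\xi\in E}\big({-h(\xi)}-\beta_\xi+L\max\{z_1-\xi,z_2+\xi\}\big).
\end{align*}
Put $g_t=0$ for $m\le t\le N-2$, and $g_{N-1}=-1$. Let $G_3(\z)$ be the least of the terms
\begin{align}
&p_{t+1}+L\max\{z_3-p_t+g_t,\ z_2+p_t-1\},&&t<N,\label{eq:add}\\
&p_{t+1}+L\max\{z_3-p_t,\ z_2+p_t+d_t/2\},&&t<m.\label{eq:skip}
\end{align}
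The copying step is
\[
H(\z)=\big(L(z_3-p),\ L(z_1-p),\ 0\big).
\]
Both $G=(G_1,G_2,G_3)$ and $H$ are monotone. Write $s(\z)=(z_1+z_2)/2$ and $a(\z)=(z_1-z_2)/2$, and let
\[
\z^t(w)=\big(a_t(w),\ -a_t(w),\ p_t+q_t\big).
\]
Call $\z$ \emph{stray} if $a(\z)$ is at least $2\kappa$ from every sampled cell.

\begin{lemma}\label{lem:G}
Let $w$ be quiet, $\z^t=\z^t(w)$, and $\norm{\bm\nu}\le\kappa$.
\begin{enumerate}
\item[(i)] For $t\le N-2$, $G(\z^t+\bm\nu)=\z^{t+1}+L\bm\nu$ and $H(\z^t+\bm\nu)\le\z^0$.
\item[(ii)] $H(\z^{N-1}+\bm\nu)=\z^0(\Phi(w))+L(\nu_3,\nu_1,0)$.
\item[(iii)] If $L\norm{\bm\nu}\le\beta$, then $G(\z^{N-1}+\bm\nu)\le\z^0(\Phi(w))$.
\item[(iv)] Every $\z$ has $s(G(\z))\ge Ls(\z)-\beta$. Every stray $\z$ has $s(G(\z))\ge Ls(\z)+\kappa$.
\end{enumerate}
\end{lemma}
\begin{proof}
With $s=s(\z)$ and $a=a(\z)$, we have $\max\{z_1-\xi,z_2+\xi\}=s+|a-\xi|$. If $a$ lies in a sampled cell other than the last, then
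\begin{equation}\label{eq:oncell}
G_1(\z)=Ls+h(a),\qquad G_2(\z)=Ls-h(a).
\end{equation}
Indeed, the endpoints of that cell attain these values, and \eqref{eq:slack} excludes smaller ones. On the last cell, both values are lowered by $\beta$. With Lemma~\ref{lem:h}, this gives the first two coordinates of $G$ in (i) and (iii).

Now consider $G_3$ at $\z^t+\bm\nu$. By \eqref{eq:sites}, a term with index $t'\ne t$ is at least
\[
p_{t'+1}+L(|p_t-p_{t'}|-2)\ge p_{t+1}+8L.
\]
For $t\le N-2$, term \eqref{eq:add} equals $p_{t+1}+L(q_t+\nu_3+g_t)$, which is smaller. For $t<m$, the two arguments of the maximum in \eqref{eq:skip} are $q_t+\nu_3$ and $q_t-c_t+\nu_2+d_t/2$. If $w_{t+1}\ge1$, the first is the larger. If $w_{t+1}=0$, the second exceeds $q_t+\nu_3+g_t$. In every case $G_3=p_{t+1}+q_{t+1}+L\nu_3$. For $t=N-1$, term \eqref{eq:add} is negative, which completes (iii).

Part (ii) follows by substitution. For $t\le N-2$, $p_t\le p-10$ gives $H(\z^t+\bm\nu)\le(-9,-9,0)\le\z^0$.

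For (iv), there are $\xi,\xi'\in E$ for which $2s(G(\z))-2Ls+2\beta$ is at least
\[
h(\xi)-h(\xi')+L|a-\xi|+L|a-\xi'|.
\]
This is nonnegative because $h$ is $L$-Lipschitz. It is at least $3\kappa$ if $\xi$ and $\xi'$ belong to different cells, and at least $4\kappa$ if they belong to one cell and $\z$ is stray. Since $\beta\le\kappa/2$, the claim follows.
\end{proof}

\subsection{Realizing the maps with data}

Let $\omega=p+2L$, $\Lambda=9L^2\omega$, and $\delta=\min\{1/10,(L-1)/2\}$. Let $U=CN\omega$ for a sufficiently large integer constant $C$. We work in the cube $\Xcal=[-4LU,\omega]^3$. Translating and scaling it to $[-1,1]^3$ preserves Lipschitz constants and certified sets.

The samples are grouped around three \emph{anchors},
\[
\mathbf 0,\qquad\bv=-(L+1)U\be_2,\qquad\bo=-LU\one,
\]
which implement $G$, $H$, and the initial state. All successors lie in $B_\Lambda(\bo)$.

\emph{Anchor $\mathbf 0$.} Number the terms in the minima defining $G$ from $1$ to $M_0=O(N)$. Term $i$ belongs to some $G_j$ and has the form $\gamma+L\max_{k\in J}(z_k-b_k)$, where $J$ is $\{1,2\}$ or $\{2,3\}$ and $|\gamma|,|b_k|\le\omega$. Its sample has coordinates $b_k-U$ for $k\in J$, and remaining coordinate $-i\delta U/M_0$. Its successor is $\bo$ plus the vector with $\gamma$ in position $j$ and $\Lambda$ elsewhere.

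\emph{Anchor $\bv$.} Take the four pairs
\begin{align*}
\bv+(p-U)\be_3&\mapsto\bo+(0,\Lambda,\Lambda),\\
\bv+(p-U)\be_1&\mapsto\bo+(\Lambda,0,\Lambda),\\
\bv\pm U\be_2&\mapsto\bo+(\Lambda,\Lambda,0).
\end{align*}

\emph{Anchor $\bo$.} Take the two pairs $\bo\pm U\be_2\mapsto\bo+\z^0(\bar w)$.

\emph{Fillers.} Let $\mathcal W$ be the set of points of $[-4LU,0]^3$ at distance at least $(1+\delta)U$ from all three anchors. Take a $\delta U$-net of $\mathcal W$, obtained by scaling a fixed finite set of rational points, and give each of its points the successor $\bo$.

There are $M=\Theta(m)$ samples. Their coordinates have $O(m)$ bits and are computable in polynomial time. Inspection of the coordinates, using $L\ge1+2\delta$, shows the following separation property. Each anchor is within $U+\omega$ of its own samples and at least $(1+\delta)U-\omega$ from all others.

\begin{lemma}\label{lem:data}
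For large enough $C$, these data satisfy the following.
\begin{enumerate}
\item[(i)] They are sampled from an $L_0$-Lipschitz map $T:\Xcal\to B_\Lambda(\bo)\subset\Xcal$.
\item[(ii)] For every $\x\in\Xcal$, $\bm\ell(\x)\ge-3LU\one$, and $\bu(\x)$ is bounded above by one of $G(\x)$, $H(\x)$, and $\z^0(\bar w)$.
\item[(iii)] If $\z\in\Xcal$ and $\norm{\z}\le3L\omega$, then $\bu(\z)=G(\z)$, $\ell_2(\z)\le v_2$, and $\bu(z_1,v_2,z_3)=H(\z)$.
\item[(iv)] Every nonempty certified set contains $\z^0(\bar w)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Samples of anchor $\mathbf 0$ with the same $J$ are at least $\delta U/M_0$ apart. All other pairs are $\Omega(U)$ apart. Successors differ by at most $2\Lambda$, so the data are $L_0$-Lipschitz for large $C$. Apply McShane's theorem with clipping.

(ii) If $\norm{\x}\le U/4$, the distance from $\x$ to the sample of a term is $U+\max_{k\in J}(x_k-b_k)$. That sample bounds $u_j(\x)$ by exactly the value of the term, so $\bu(\x)\le G(\x)$. In the same way, $\bu(\x)\le H(\x)$ within $U/4$ of $\bv$, and $\bu(\x)\le\z^0(\bar w)$ within $U/4$ of $\bo$. In these two cases we use that one of the samples displaced by $\pm U\be_2$ is within $U$ of $\x$.

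Suppose $\x$ is farther than $U/4$ from every anchor. We move it into $\mathcal W$ by at most $(3/4+\delta)U$. To \emph{push} a coordinate from a value means to move it away from that value, if necessary, until their distance is $(1+\delta)U$. First replace positive coordinates by zero, which keeps $\x$ farther than $U/4$ from the anchors.

If $x_1,x_3\ge-U/4$, set $x_1=0$ and push $x_2$ from both $0$ and $v_2$. This is possible because $|v_2|\ge2(1+\delta)U$. Otherwise, choose $j\in\{1,3\}$ with $x_j<-U/4$, and $k$ with $|x_k+LU|>U/4$. We may take $k\ne j$: if $j$ is the only choice of $k$, the other index in $\{1,3\}$ can replace $j$. Push $x_j$ from $0$ and $x_k$ from $-LU$.

Thus $\x$ is within $0.95U$ of a filler, and $\bu(\x)\le-0.05LU\one\le\z^0(\bar w)$. In all cases some sample is within $U+2\omega$ of $\x$, which gives the bound on $\bm\ell$.

(iii) At $\z$, and likewise at $(z_1,v_2,z_3)$, each sample of the nearby anchor has distance within $4L\omega$ of $U$. Its intended bound on $\bu$ is at most $5L^2\omega$, while its entries $\Lambda$ give bounds of at least $5L^2\omega$. By separation, all other samples give bounds of at least $L\delta U-13L^2\omega$. So the intended bounds attain the minima. Also $\ell_2(\z)\le-2LU+13L^2\omega\le v_2$.

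(iv) By (i), a nonempty certified set contains a point $\y\in B_\Lambda(\bo)$. All samples are at least $U-\Lambda$ from $\y$, so $\bo\in F(\y)$. By separation, $\bu(\bo)=\z^0(\bar w)$. Apply Lemma~\ref{lem:F} twice.
\end{proof}

The next two lemmas describe the certified sets.

\begin{lemma}\label{lem:yes}
If the orbit of $\bar w$ is quiet, then a finite union of boxes containing $[-4LU,-\omega]^3$ is certified with margin $\tau=\beta(2L)^{-3N}$.
\end{lemma}
\begin{proof}
Let $A=(2L)^N$ and $\bm\nu^t=\tau(2L)^t(A,A^2,1)$ for $t<N$. Then $L\norm{\bm\nu^t}\le\beta$ and $\tau\one\le\bm\nu^0$. Moreover,
\begin{align*}
L\bm\nu^t+\tau\one&\le\bm\nu^{t+1}\quad(t\le N-2),\\
L(\nu_3^{N-1},\nu_1^{N-1},0)+\tau\one&\le\bm\nu^0.
\end{align*}
Let $V$ consist of the points $\z^t(w)+\bm\nu^t$ with $w$ in the orbit and $t<N$, so that $V\subseteq[-\omega,\omega]^3$. Define
\[
\Scal=\{\x\in\Xcal\mid\x\le\z\text{ for some }\z\in V\}.
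\]
Let $\x\in\Scal$ lie below $\z\in V$. By Lemma~\ref{lem:data}(ii) and monotonicity, $\bu(\x)$ lies below $G(\z)$, $H(\z)$, or $\z^0(\bar w)$. By Lemma~\ref{lem:G}(i)--(iii) and the inequalities above, $\bu(\x)+\tau\one$ lies below a point of $V$. Also $\bm\ell(\x)-\tau\one\ge-4LU\one$. Hence $F(\x)\oplus B_\tau(\mathbf 0)\subseteq\Scal$.
\end{proof}

\begin{lemma}\label{lem:no}
Let $\Scal$ be nonempty and certified. Then the orbit of $\bar w$ is quiet. The points $\z^0(w)$, for $w$ in this orbit, lie in distinct connected components of $\Scal\cap\{(a,-a,0)\mid a\in\mathbb{R}\}$.
\end{lemma}
\begin{proof}
Let $Z=\{\z\in\Scal\mid\norm{\z}\le3L\omega,\ s(\z)\ge0\}$. Each $\z\in Z$ has $\z\le\omega\one$ and $z_2\ge-z_1\ge-\omega$. Every term of $G$ involves $z_2$, so $\norm{G(\z)}\le3L\omega$. Also $G(\z)=\bu(\z)\in\Scal$. Thus $G(\z)\in Z$ whenever $s(G(\z))\ge0$.

It follows that \emph{$Z$ has no stray point}. By Lemma~\ref{lem:G}(iv), the image of such a point would have $s\ge\kappa$. Each further application of $G$ would raise $s$ by at least $(L-1)\kappa-\beta\ge\beta$, although $Z$ is bounded.

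By Lemma~\ref{lem:data}(iv), $\z^0(\bar w)\in Z$. Suppose $\z^0(w)\in Z$. Then $w$ is quiet, since otherwise $\z^0(w)$ is stray. Lemma~\ref{lem:G}(i) puts $\z^1(w),\dots,\z^{N-1}(w)$ in $Z$. By Lemma~\ref{lem:data}(iii), the box $F(\z^{N-2}(w))$ also contains the point obtained from $\z^{N-1}(w)$ by lowering its second coordinate to $v_2$. At that point, $\bu$ equals $H(\z^{N-1}(w))=\z^0(\Phi(w))$. So $\z^0(\Phi(w))\in Z$, and the orbit is quiet by induction.

Let two words $w,w'$ of the orbit first differ at position $t+1$. Suppose $\Scal$ contains the segment from $\z^0(w)$ to $\z^0(w')$. For $i<t$, the numbers $a_i(w)$ and $a_i(w')$ lie in the same sampled cell. By \eqref{eq:oncell}, $t$ applications of $G$ send the segment to points of $Z$ on which $a(\cdot)$ takes every value between $a_t(w)$ and $a_t(w')$. One of these values is the midpoint of a gap of length $3d_t/5$ between cells. That point is stray, a contradiction.
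\end{proof}

\subsection{Bounds on time and size}

We return to $\Xcal=[-1,1]^n$. In the next two theorems, the sampled system is a contraction whose maximal PI set is all of $\Xcal$. Certification always refers to the declared bound $L$.

\begin{theorem}\label{thm:hard}
Fix rationals $L>1$ and $0<L_0<1$, and let $n=3$. Given $\tau>0$ and data sampled from an $L_0$-Lipschitz map of $\Xcal$ into itself, it is PSPACE-complete to distinguish the following cases:
\begin{enumerate}
\item[(a)] a set containing $0.99\Xcal$ is certified with margin $\tau$;
\item[(b)] only the empty set is certified.
\end{enumerate}
\end{theorem}
\begin{proof}
Lemma~\ref{lem:grid} gives membership in PSPACE. For hardness, apply the construction to an instance from Lemma~\ref{lem:net} and rescale. Lemma~\ref{lem:data}(i) supplies the sampled map. A quiet orbit gives (a) by Lemma~\ref{lem:yes}, since $\omega/U$ is small. Any other orbit gives (b) by Lemma~\ref{lem:no}.
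\end{proof}

Thus, unless $\mathrm{P}=\mathrm{PSPACE}$, every sound polynomial-time method fails to find a nonempty PI set on some data that certify a set containing $0.99\Xcal$. This holds however the method represents its sets. For unions of cubes, no complexity assumption is needed.

\begin{theorem}\label{thm:size}
Fix $L$, $L_0$, and $n$ as in Theorem~\ref{thm:hard}. There are a constant $c>0$ and data sets of arbitrarily large size $M$, sampled from $L_0$-Lipschitz maps of $\Xcal$ into itself, with the following properties. Case (a) holds with $\tau=2^{-M/c}$, and one line meets every nonempty certified set in at least $2^{cM}$ connected components.
\end{theorem}
\begin{proof}
Use the counter of Lemma~\ref{lem:net}, so that $M=O(k)$. After rescaling, the margin in Lemma~\ref{lem:yes} is $2^{-O(M)}$. Lemma~\ref{lem:no} gives at least $2^k$ components.
\end{proof}

On these data, a nonempty certified union of convex sets has at least $2^{cM}=\tau^{-c^2}$ members. So the polynomial dependence on $1/\tau$ in Lemma~\ref{lem:grid} is necessary for every partitioning rule. A polynomial whose sublevel set in $\Xcal$ is nonempty and certified must also have degree $2^{\Omega(M)}$, as restriction to the line shows. Finally, the largest ball-certified set has at most $M$ convex pieces, so it is empty for large $M$. Then \cite[Alg.~2]{source} returns the empty set at every resolution.

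The third coordinate supplied the margin and the room to spread out the samples. It can be dropped if neither is required.

\begin{theorem}\label{thm:plane}
Fix a rational $L>2$ and let $n=2$. The PSPACE-hardness in Theorem~\ref{thm:hard} and the conclusions of Theorem~\ref{thm:size} hold with $\tau=0$ and $L_0=L$.
\end{theorem}
\begin{proof}
Delete the third coordinate, the map $H$, and the anchor $\bv$. Set all $\beta_\xi=0$ and $\delta=\min\{1/10,(L-2)/2\}$. At anchor $\mathbf 0$, use one pair
\[
(\xi-U,\,-\xi-U)\mapsto\bo+(h(\xi),-h(\xi))
\]
for each $\xi\in E$. Define the pairs at $\bo$ and the fillers as before. The separation property holds because $L\ge2+2\delta$. The data are $L$-Lipschitz because $h$ is, and because all other pairs of samples are $\Omega(U)$ apart.

The cubes of radius $(1+\delta)U$ about the two anchors have disjoint interiors. So, after positive coordinates are set to zero, at most one push moves a point farther than $U/4$ from both anchors into $\mathcal W$. The rest of the proof of Lemma~\ref{lem:data} is unchanged, with the claims about $\bv$ and $H$ omitted.

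Equation \eqref{eq:oncell} now holds on the last cell as well, so $G(\z^{N-1}(w))=\z^0(\Phi(w))$. The proof of Lemma~\ref{lem:yes} then applies with $\tau=0$. The proof of Lemma~\ref{lem:no} applies with $G$ performing the final step of each update.
\end{proof}

\section{Examples}

Two scalar examples, computed by hand, illustrate the two notions of certification.

\subsection{Affine system}

Sample $x^+=x/8+1/32$ at $-1/4$ and $1/4$, with $L=3/2$. Alg.~\ref{alg:ball} starts from $\br=(2/3,5/8)$ and finds $\z=(5/12,3/8)$. The two intervals still overlap, so the next round returns $[-2/3,5/8]$. No finite number of bisections of $\Xcal$ produces the left endpoint.

\subsection{Nonlinear system}

Sample $x^+=1-2|x|$ at $-1$, $0$, and $1$, with $L=2$. All initial radii are zero, and the largest ball-certified set is $\{-1,0,1\}$. Taken together, the samples determine the map, so all of $\Xcal$ is certified.

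\section{Conclusions}

For a fixed max-norm bound $L>1$ and fixed dimension, the certificate behind \cite{source} can be optimized exactly in polynomial time, with no tree and no resolution parameter. Extracting everything that the data imply is PSPACE-hard in three dimensions and can require exponentially many convex pieces, even for a nearly constant system. We have not treated $L\le1$, randomly sampled data, or the planar problem with a positive margin.

\end{document}
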